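\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{When can a small tax on goods restore purity in a matching-hedonic market?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hybrid matching-hedonic model, in which the surplus depends on a buyer, a seller and the good they exchange. We ask when an arbitrarily small tax on goods can make the stable matching pure and unique, simultaneously for all populations with an absolutely continuous distribution of buyers. We treat smooth surpluses satisfying the usual hedonic twist and non-degeneracy conditions, in three cases: the direct buyer-seller interaction has full rank on a dense set; the surplus is affine in the buyer's characteristics; or the direct interaction ignores one of those characteristics. In each case, such taxes exist for every production cost if and only if twist on splitting sets has no strict violation, between interior goods, at which the direct interaction has full rank. For the surplus $x^TAy+x^TBz+y^TCz$, with $B$ and $C$ invertible, this means that either $A$ is singular or $C^TA^{-1}B$ has positive semi-definite symmetric part. Taxes which depend on the agents' types meet no such obstruction: in any dimensions, a smooth surplus whose optimal goods are interior is a $C^1$ limit of smooth surpluses which are twisted on $z$-trivial splitting sets.
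\end{abstract}

\section{Introduction}

In the hybrid model of Dupuy, Galichon and Zhao \cite{DGZ}, a buyer $x$ and a seller $y$ choose a good $z$ and share a surplus $s(x,y,z)$. The distributions of buyers and sellers are given, while that of the goods is determined in equilibrium. Matching under transferable utility \cite{GOZ} is the case where $z$ is irrelevant, and hedonic pricing \cite{Ekeland,CMN} is the case $s=u(x,z)+v(y,z)$. Pass \cite{P} proved that the stable matching is unique and pure if the distribution of buyers is absolutely continuous and $s$ is \emph{twisted on $z$-trivial splitting sets}. This condition is weaker than the \emph{twist on splitting sets} of Kim and Pass \cite{KP}, which gives the same conclusion when the distribution of goods is prescribed as well.

As noted in \cite[Remark 6.3]{P}, adding a function $h(z)$ to the surplus preserves the stronger condition, but not necessarily the weaker one. Economically, $-h$ is a production cost common to all sellers, or a tax on goods. In Pass's example of a non-pure market, $xy+xz-yz-z^2/2$, purity is recovered by a slight change in the coefficient of $z^2$, as long as the optimal goods are interior. This suggests the following question. \emph{For which $s$ can one, whatever the production cost, find an arbitrarily small tax on goods which makes the market pure for all populations?}

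The answer is simplest for the Tinbergen type surplus $x^TAy+x^TBz+y^TCz$, with $B$ and $C$ invertible. Such taxes always exist if and only if
\begin{equation}\label{criterion}
\det A=0\qquad\text{or}\qquad C^TA^{-1}B+B^T(A^T)^{-1}C\geq 0.
\end{equation}
If the second alternative holds, no tax is needed for smooth costs with interior optimal goods. If $A$ is singular, purity can fail, but a small tax always restores it. If neither holds, purity fails on a set of costs which is open in the uniform norm. Thus, as one passes from the hedonic model $A=0$ to models with direct interactions between partners, the strength of these interactions plays no role in the answer, and their sign plays none until they reach full rank.

Our main result, Theorem \ref{main}, is a necessary and sufficient condition of this kind for nonlinear surpluses. It assumes twist and non-degeneracy conditions of hedonic type, together with one of three structural hypotheses, and an example shows that these hypotheses cannot simply be dropped. We also show that the obstruction disappears if the tax may depend on the types of the agents. Twist on $z$-trivial splitting sets is then attained by a small smooth perturbation (Theorem \ref{types}), even if sellers have more characteristics than buyers. In that case no $C^1$ surplus $s(x,y)$ satisfies the classical twist condition.

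To our knowledge, the question has not been considered before. For the bilinear surplus, purity was known when the matrix in \eqref{criterion} is positive definite \cite{KP}. With interior optimal goods, it was also known when $A=0$, and for most concave quadratic $h$ \cite[Examples 6.4 and 6.6]{P}. The closest negative result is due to McCann and Rifford \cite{MR}: on closed manifolds of equal dimension, an open dense set of $C^2$ surpluses $s(x,y)$ admit non-pure solutions. Like them, we build non-pure matchings from overlapping branches of the gradient of the surplus; see also the examples in \cite{MPW}. The additional difficulty here is that a tax can create a dense set of kinks in the reduced surplus, which tear these branches apart. On the positive side, we use Baire's theorem in the manner of the generic uniqueness theorems of Ma\~n\'e \cite{Mane} and of \cite{MR}. Those theorems concern a fixed constraint set, whereas here a single tax gives purity for all populations.

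Section \ref{model} sets up the model. Section \ref{taxes} contains the main theorem, Section \ref{typesection} treats taxes depending on types, and Section \ref{examples} derives \eqref{criterion} and gives further examples. Section \ref{conclusion} concludes. The longer proofs are collected in an appendix.

\section{The model and basic properties}\label{model}

The sets $X\subset\R^{n_x}$, $Y\subset\R^{n_y}$ and $Z\subset\R^{n_z}$ of buyers, sellers and goods are the closures of non-empty bounded open sets $X^0$, $Y^0$ and $Z^0$. Throughout, $s$ is a $C^\infty$ function on $\R^{n_x}\times\R^{n_y}\times\R^{n_z}$. The space $C(Z)$ carries the uniform norm. When a function of $z$ is said to be $C^1$ or smooth, it is understood to be so on a fixed closed ball whose interior contains $Z$. We write $|E|$ for the Lebesgue measure of $E$.

For $h\in C(Z)$, the surplus and the reduced surplus are
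$$
s_h(x,y,z)=s(x,y,z)+h(z),\qquad \bar s_h(x,y)=\max_{z\in Z}s_h(x,y,z).
$$
A tax $\tau(z)$ replaces $h$ by $h-\tau$. A \emph{matching} of probability measures $\mu$ on $X$ and $\nu$ on $Y$ is a probability measure $\gamma$ on $X\times Y\times Z$ with first two marginals $\mu$ and $\nu$. It is \emph{stable} if there are payoff functions $U$ and $V$ such that $U(x)+V(y)\geq s_h(x,y,z)$ everywhere, with equality $\gamma$ almost everywhere. It is \emph{pure} if it is concentrated on the graph of a map $X\to Y\times Z$.

\begin{definition}
A function $h\in C(Z)$ is \emph{purifying} if, for every absolutely continuous $\mu$ and every $\nu$, all stable matchings for $s_h$ are pure.
\end{definition}

Stable matchings are the maximizers of $\int s_h\,d\gamma$, and so form a convex set. If all of them are pure, there is therefore only one; see \cite[Theorem 2.2 and Corollary 4.10]{P}, whose proofs need only continuity in $z$. Our question is whether the purifying functions are dense in $C(Z)$.

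We call a triple $(x,y,z)\in X\times Y\times Z$ \emph{efficient}, and $z$ an efficient good for the pair $(x,y)$, if $s_h(x,y,z)=\bar s_h(x,y)$. By \cite[Remark 4.6]{P}, $s_h$ is twisted on $z$-trivial splitting sets, or (TzSS), exactly when
$$
(x,y,z)\mapsto (x,D_xs(x,y,z))
$$
is injective on the set of efficient triples. We call $h$ \emph{interior} if all efficient goods lie in $Z^0$.

\begin{lemma}\label{interior}
The interior functions form an open subset of $C(Z)$, and the smooth interior functions are dense in $C(Z)$.
\end{lemma}

\begin{proof}
If $h_k\to h$ uniformly, limits of efficient triples for $h_k$ are efficient for $h$. Openness follows by compactness. Given a smooth $h$ and $\epsilon>0$, choose a finite set $P\subset Z^0$ with $\max_{z\in P}s_h(x,y,z)>\bar s_h(x,y)-\epsilon$ on $X\times Y$. If $\chi\in C_c^\infty(Z^0)$ has values in $[0,1]$ and equals $1$ on $P$, then $h+\epsilon\chi$ is interior.
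\end{proof}

\subsection{Indifferent buyers}

Let $L$ be a Lipschitz constant for $s$ on $X\times Y\times Z$. Let $\mathcal V$ be the set of $L$-Lipschitz functions on $Y$ with minimum $0$, which is compact in $C(Y)$. Given $h$ and $V\in\mathcal V$, put
\begin{equation}\label{payoff}
U(x)=\max_{(y,z)\in Y\times Z}\,[s_h(x,y,z)-V(y)],\qquad x\in\R^{n_x},
\end{equation}
and call each maximizer a \emph{choice} of $x$. Every choice of $x\in X$ gives an efficient triple. As $U$ is locally Lipschitz, for almost every $x$ we have
\begin{equation}\label{envelope}
DU(x)=D_xs(x,y,z)\quad\text{for every choice }(y,z)\text{ of }x.
\end{equation}

For a compact set $\mathcal C\subset X\times(Y\times Z)^2$, let $N(h,V,\mathcal C)$ be the compact set of buyers $x$ having choices $(y,z)$ and $(y',z')$ with $(x,y,z,y',z')\in\mathcal C$. Set
$$
m_{\mathcal C}(h)=\sup_{V\in\mathcal V}|N(h,V,\mathcal C)|.
$$
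Finally, let $\mathcal P$ be the set of $h\in C(Z)$ such that, for each $V\in\mathcal V$, almost every $x\in X$ has only one choice.

\begin{lemma}\label{usc}
Each $m_{\mathcal C}$ is upper semicontinuous on $C(Z)$. The set $\mathcal P$ is a $G_\delta$, and its elements are purifying.
\end{lemma}

\begin{proof}
Let $h_k\to h$ and $V_k\in\mathcal V$. Passing to a subsequence, we may assume that $V_k\to V$. Limits of choices are choices, so any open set containing $N(h,V,\mathcal C)$ contains $N(h_k,V_k,\mathcal C)$ for large $k$. Thus $\limsup|N(h_k,V_k,\mathcal C)|\leq m_{\mathcal C}(h)$, which proves the first claim.

If $\mathcal C_j$ is the set where $|(y,z)-(y',z')|\geq1/j$, then $\mathcal P=\bigcap_{j,k}\{m_{\mathcal C_j}<1/k\}$ is a $G_\delta$.

Let $\gamma$ be stable, with payoffs $U_0$ and $V_0$. The function $V(y)=\sup_{x,z}[s_h(x,y,z)-U_0(x)]$ belongs to $\mathcal V$ up to a constant, and satisfies $s_h\leq U_0+V\leq U_0+V_0$. Hence $(y,z)$ is a choice of $x$ for $\gamma$ almost every $(x,y,z)$. If $h\in\mathcal P$ and $\mu$ is absolutely continuous, $\gamma$ is therefore pure.
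\end{proof}

\section{Conditions for a small tax to restore purity}\label{taxes}

In this section we make the following assumption.

\begin{itemize}
\item[(H)] We have $n_y\leq n_x=n_z=n$. On $X\times Y\times Z$, the matrix $D^2_{xz}s$ is invertible, and the maps $z\mapsto D_xs(x,y,z)$ and $y\mapsto D_zs(x,y,z)$ are injective.
\end{itemize}

The two injectivity conditions are the $x-z$ and $z-y$ twist conditions used for the strictly hedonic model in \cite[Theorem 4.3]{P}. No condition is imposed on the direct interaction $D^2_{xy}s$.

\begin{definition}\textbf{(Conflicts)}
A \emph{conflict} is a pair of triples $(x,y,z)$ and $(x,y',z')$ in $X\times Y\times Z^0$ such that $D_xs(x,y,z)=D_xs(x,y',z')$ and
$$
\Delta:=s(x,y,z)+s(x,y',z')-s(x,y,z')-s(x,y',z)>0.
$$
It is \emph{non-degenerate} if $D^2_{xy}s$ has rank $n$ at both triples.
\end{definition}

The inequality $\Delta\geq0$ says that $\{(y,z),(y',z')\}$ is a splitting set at $x$ in the sense of \cite{KP}. A conflict is thus a strict violation of twist on splitting sets. Note that the definition does not involve $h$.

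\begin{theorem}\label{main}
Assume (H), and at least one of the following:
\begin{enumerate}[(a)]
\item $D^2_{xy}s$ has rank $n$ on a dense subset of $X\times Y\times Z$;
\item $s(x,y,z)=x\cdot\phi(y,z)+v(y,z)$, with $\phi$ and $v$ smooth;
\item $\partial s/\partial x_1$ does not depend on $y$.
\end{enumerate}
Then the following are equivalent:
\begin{enumerate}[(1)]
\item the purifying functions are dense in $C(Z)$;
\item the purifying functions contain a dense $G_\delta$ subset of $C(Z)$;
\item $s$ has no non-degenerate conflict.
\end{enumerate}
If these conditions hold, every interior $C^1$ function is a $C^1$ limit of purifying functions. If they fail, then for every $h$ in a non-empty open subset of $C(Z)$ there is a non-pure stable matching for which both $\mu$ and $\nu$ are absolutely continuous.
\end{theorem}

The proof has three ingredients. The first identifies conflicts as the only possible cause of a failure of (TzSS), when $h$ is regular.

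\begin{lemma}\label{conflict}
Assume (H), and let $h$ be $C^1$ and interior. Any two distinct efficient triples $(x,y,z)$ and $(x,y',z')$ with the same value of $D_xs$ form a conflict.
\end{lemma}

\begin{proof}
We have
$$
\Delta=[s_h(x,y,z)-s_h(x,y,z')]+[s_h(x,y',z')-s_h(x,y',z)],
$$
and both brackets are non-negative. If $\Delta=0$, then $z$ is efficient for $(x,y')$ as well as for $(x,y)$. This gives $D_zs(x,y,z)=-Dh(z)=D_zs(x,y',z)$. By (H), $y=y'$, and then $z=z'$, a contradiction.
\end{proof}

The second ingredient is an obstruction. It does not require (H).

\begin{proposition}\label{obstruction}
Let $n_x=n_y=n$ and $h_0\in C(Z)$. Let $x_0\in X^0$, let $y_1\neq y_2$ belong to $Y^0$, and let $z_1,z_2\in Z$. Suppose that
$$
D_xs(x_0,y_1,z_1)=D_xs(x_0,y_2,z_2).
$$
For $i=1,2$, suppose also that $D^2_{xy}s(x_0,y_i,z_i)$ is invertible, and that, for $h_0$, $z_i$ is the only efficient good of every pair near $(x_0,y_i)$. Then, for every $h$ sufficiently close to $h_0$ in $C(Z)$, there is a non-pure stable matching for which $\mu$ and $\nu$ are absolutely continuous.
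\end{proposition}

The proof, in the appendix, compares volumes. A tax may cut the two branches of $(x,y)\mapsto(x,D_x\bar s_h)$ into small pieces, but it cannot appreciably shrink them, and there is not enough room for the pieces to be disjoint.

The third ingredient removes degenerate conflicts. For disjoint closed balls $Z_1,Z_2\subset Z^0$, let $\mathcal D(Z_1,Z_2)$ be the compact set of $(x,y,z,y',z')\in X\times(Y\times Z)^2$ such that
$$
z\in Z_1,\qquad z'\in Z_2,\qquad \operatorname{rank}D^2_{xy}s(x,y',z')<n.
$$

\begin{proposition}\label{removal}
Assume (H), and either (b) or (c). For each smooth $h$ and each $\epsilon>0$, there is a function $F$ on $\R^n$, with uniform norm and Lipschitz constant less than $\epsilon$, such that $m_{\mathcal D(Z_1,Z_2)}(h+F)=0$.
\end{proposition}

This is also proved in the appendix. In case (b), the tax leaves only finitely many goods of $Z_2$ on the market, and does not touch $Z_1$. A degenerate choice in $Z_2$ then confines $DU(x)$ to a null set, while among buyers with a choice in $Z_1$ the distribution of $DU$ is absolutely continuous. The roles of the two balls cannot be exchanged within one such tax, but Baire's theorem lets us treat all pairs of balls at once.

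\begin{proof}[Proof of Theorem \ref{main}]
We start with an observation. Since $D^2_{xz}s$ is invertible, the equation $D_xs(x,y,z)=D_xs(x,y',z')$ can be solved locally for either $z$ or $z'$. We may therefore move either triple of a conflict slightly, and obtain a new conflict by adjusting the good in the other triple. Doing this twice, we can place both triples in any given dense open subset of $X\times Y\times Z$. Non-degeneracy survives sufficiently small moves.

Clearly (2) implies (1). Suppose that (3) fails. Then $n_y=n$, and there is a non-degenerate conflict $(x_0,y_1,z_1)$, $(x_0,y_2,z_2)$ in $X^0\times Y^0\times Z^0$. As $\Delta>0$, we have $y_1\neq y_2$, and there are constants $a_1,a_2$ with
$$
s(x_0,y_i,z_i)+a_i>s(x_0,y_i,z_j)+a_j\qquad\text{for }i\neq j.
$$
Put $h_0(z)=\max_j[a_j-(L+1)|z-z_j|]$. Then
$$
s_{h_0}(x,y,z)\leq\max_j\,[s(x,y,z_j)+a_j-|z-z_j|],
$$
and $h_0(z_i)\geq a_i$. So $z_i$ is the only efficient good for pairs near $(x_0,y_i)$. Proposition \ref{obstruction} gives the last assertion of the theorem, and shows that (1) fails.

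Now assume (3). Let $\mathcal I$ be the set of interior $C^1$ functions, an open subset of the Banach space of $C^1$ functions. By Lemmas \ref{interior} and \ref{usc}, all remaining assertions follow if $\mathcal P\cap\mathcal I$ is dense in $\mathcal I$ for the $C^1$ norm.

In case (a), our observation shows that $s$ has no conflicts at all. Lemma \ref{conflict} and \eqref{envelope} then give $\mathcal I\subset\mathcal P$.

In cases (b) and (c), consider the sets
$$
\{h\in\mathcal I:\ m_{\mathcal D(Z_1,Z_2)}(h)<1/k\},
$$
where $k\geq1$ and the balls have rational centres and radii. They are open by Lemma \ref{usc}. To see that they are dense, take a smooth $h\in\mathcal I$ and the function $F$ of Proposition \ref{removal}. The mollifications of $F$ have $C^1$ norm at most $2\epsilon$ and converge uniformly to $F$. By upper semicontinuity, and for small $\epsilon$, their sums with $h$ eventually belong to the set in question. Baire's theorem now shows that the intersection of these countably many sets is dense in $\mathcal I$.

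Let $h$ belong to this intersection, and let $V\in\mathcal V$. Almost every $x\in X$ satisfies \eqref{envelope} and lies in none of the sets $N(h,V,\mathcal D(Z_1,Z_2))$. Suppose that such an $x$ has two distinct choices $(y,z)$ and $(y',z')$. They form a conflict by Lemma \ref{conflict}; in particular $z\neq z'$. By (3), after relabelling, $D^2_{xy}s(x,y',z')$ has rank less than $n$. Choosing disjoint rational balls around $z$ and $z'$ gives a contradiction. Hence $h\in\mathcal P$.
\end{proof}

\section{Taxes depending on the agents' types}\label{typesection}

The obstruction in Proposition \ref{obstruction} uses the fact that a tax on goods leaves $D^2_{xy}s$ unchanged. If the tax may depend on $x$ and $y$, neither (H) nor any relation between the dimensions is needed.

\begin{theorem}\label{types}
Let $n_x,n_y,n_z\geq1$ be arbitrary, and suppose that all efficient goods for the smooth surplus $s$ lie in $Z^0$. For each $\epsilon>0$ there is a smooth surplus $\tilde s$, twisted on $z$-trivial splitting sets, with $\|\tilde s-s\|_{C^1}<\epsilon$.
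\end{theorem}

The proof is in the appendix. By \cite[Theorem 4.9 and Corollary 4.10]{P}, the stable matching for $\tilde s$ is pure and unique whenever $\mu$ is absolutely continuous. Together with Lemma \ref{interior}, the theorem shows that smooth (TzSS) surpluses are uniformly dense among all continuous surpluses.

This should be compared with \cite[Theorem 5.2]{P}, according to which (TzSS) implies the classical twist condition for the reduced surplus, provided that the latter is differentiable in $x$. For $n_y>n_x$, invariance of domain rules out any twisted $C^1$ function of $(x,y)$. The freedom in Theorem \ref{types} thus comes from the kinks which appear in the reduced surplus where a pair switches from one good to another.

\section{Examples}\label{examples}

\subsection{Bilinear surpluses}

\begin{corollary}\label{bilinear}
Let $s=x^TAy+x^TBz+y^TCz$, where $A$, $B$ and $C$ are $n\times n$ matrices and $B$ and $C$ are invertible. The purifying functions are dense in $C(Z)$ if and only if \eqref{criterion} holds. In that case, the smooth functions $h$ for which $s_h$ is (TzSS) are already dense.
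\end{corollary}

\begin{proof}
Conditions (H) and (b) hold. If $A$ is singular, every conflict is degenerate. If $A$ is invertible, equality of the gradients means that $y-y'=-A^{-1}B(z-z')$, and then
$$
\Delta=(y-y')^TC(z-z')=-(z-z')^TC^TA^{-1}B(z-z').
$$
So a conflict exists exactly when the matrix in \eqref{criterion} has a negative eigenvalue. The first assertion follows from Theorem \ref{main}. For invertible $A$, the second follows from Lemmas \ref{interior} and \ref{conflict}.

Suppose then that $A^T\xi=0$ with $\xi\neq0$, and fix a smooth $h$ and $\epsilon>0$. Write $w=B^Tx+C^Ty$, so that efficient goods maximize $w\cdot z+h(z)$. Choose finitely many $z_j\in Z^0$ such that the numbers $\xi\cdot Bz_j$ are distinct and
\begin{equation}\label{net}
\max_j\,[w\cdot z_j+h(z_j)]+\epsilon>\max_{z\in Z}\,[w\cdot z+h(z)]\quad\text{on }X\times Y.
\end{equation}
Let $p_j(z)=h(z_j)+\epsilon-\frac\lambda2|z-z_j|^2$. Take smooth cutoffs $0\leq\chi_j\leq1$, equal to $1$ on $B(z_j,\lambda^{-2/3})$ and supported in $B(z_j,2\lambda^{-2/3})$, and put
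$$
\tilde h=h+\sum_j\chi_j(p_j-h).
$$
For large $\lambda$, these balls are disjoint and contained in $Z$, and $|\tilde h-h|\leq2\epsilon$. The function $w\cdot z+p_j(z)$ has its unique maximum at $z_j+w/\lambda$, where $\chi_j=1$. By \eqref{net}, every efficient good for $\tilde h$ is one of these points. At such a good,
$$
D_xs=(A+\lambda^{-1}BC^T)y+Bz_j+\lambda^{-1}BB^Tx.
$$
For large $\lambda$, the number $\xi\cdot D_xs=\xi\cdot Bz_j+O(1/\lambda)$ determines $j$. The matrix $A+\lambda^{-1}BC^T$ is invertible, since $t\mapsto\det(A+tBC^T)$ is a non-zero polynomial. So $x$ and $D_xs$ determine $y$, and hence $z$.
\end{proof}

\begin{example}\textbf{(A market which no small tax repairs)}\label{toy}
Take the surplus $s=xy+xz-yz$ of \cite[Section 6.3]{P}, with $X=Z=[-1,1]$ and $Y=[-2,2]$. Let $h_0=-az^2$, where $0\leq a<1/2$. For pairs near $(0,-1)$ the only efficient good is $1$, and for pairs near $(0,1)$ it is $-1$. At both triples, $D_xs=0$ and $D^2_{xy}s=1$. By Proposition \ref{obstruction}, no $h$ near $h_0$ is purifying, and by Lemma \ref{interior} this includes smooth interior functions. (The computation behind \cite[Remark 6.8]{P} uses the first order condition in $z$, which fails for $h_0$ on these domains.)
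\end{example}

\begin{example}\textbf{(Adding an unrelated characteristic)}
Give the buyers, sellers and goods of Example \ref{toy} a second characteristic in $[-1,1]$, and let
$$
s=(x_1y_1+x_1z_1-y_1z_1)+(t\,x_2y_2+x_2z_2+y_2z_2).
$$
For $t=0$, this is the previous market combined with an independent hedonic one. A product of stable matchings is stable, so $h_0(z_1)$ is still not purifying. However, $A$ is now singular, and an arbitrarily small smooth tax $\tau(z_1,z_2)$ restores purity. For each $t\neq0$, we have $C^TA^{-1}B=\operatorname{diag}(-1,1/t)$, and some costs are again beyond repair.
\end{example}

\subsection{Nonlinear surpluses}

\begin{example}\textbf{(Brand effects)}
Let $X,Y,Z\subset\R^n$ and $s=x\cdot(z+b(y))+y\cdot z$, where the smooth map $b$ describes how the seller's brand shifts the perceived characteristics of a good. Conditions (H) and (b) hold. Equality of the gradients gives $\Delta=-(y-y')\cdot(b(y)-b(y'))$. Suppose that $Z$ is so large that $b(Y)-b(Y)\subset Z^0-Z^0$. Then the purifying functions are dense if and only if
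$$
(y-y')\cdot(b(y)-b(y'))\geq0
$$
for all $y,y'\in Y$ at which $Db$ is invertible.
\end{example}

Our last example shows that Theorem \ref{main} is false under (H) alone.

\begin{example}\label{mixed}
Let $X=[0,1]$, $Y=[-3,-2]\cup[1,5]$ and $Z=[-1,1]$, and let
$$
s=\begin{cases}(x+y)z+xy&\text{if }y\geq1,\\ (x+y)z+x^2+4x&\text{if }y\leq-2.\end{cases}
$$
Then (H) holds. In a non-degenerate conflict, both sellers would lie in $[1,5]$, which gives $\Delta=-(z-z')^2\leq0$. So (3) holds. Nevertheless, we show in the appendix that no $h$ of sufficiently small uniform norm is purifying.
\end{example}

\section{Conclusion}\label{conclusion}

For the surpluses covered by Theorem \ref{main}, small taxes on goods restore purity for every production cost unless twist on splitting sets fails strictly at two triples where the direct interaction has full rank. When this interaction has full rank on a dense set, the criterion is close to twist on splitting sets itself. When it never has full rank, the criterion is automatically satisfied.

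Two questions are left open. We have no criterion outside cases (a), (b) and (c), and Example \ref{mixed} shows that it would have to be a different one. Also, when non-degenerate conflicts exist, we have not determined exactly which individual production costs can be repaired.

\appendix
\section{Proofs}

We use the following facts about a semiconvex function $f$ on a ball; see \cite[Sections 6.3, 6.4 and 6.6]{EG}. At almost every point, $f$ has a second order Taylor expansion. The resulting Hessian $D^2f$ is the density of the absolutely continuous part of the distributional Hessian, whose singular part is non-negative. Outside a set of arbitrarily small measure, $Df$ and $D^2f$ agree with a $C^1$ map and its derivative. With the inverse function theorem, this gives the following statement.

\begin{itemize}
\item[(S)] Let $\Phi$ be $Df$ or, if $f$ is a function of $(x,y)\in\R^n\times\R^n$, the map $(x,D_xf)$. Any measurable set on which $\det D\Phi\neq0$ is, up to a null set, a countable disjoint union of compact sets, on each of which $\Phi$ and $D\Phi$ agree with a $C^1$ diffeomorphism between open sets and its derivative. In particular, such a set is null if its image is null.
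\end{itemize}

\subsection{Proof of the obstruction: Proposition \ref{obstruction}}

\begin{proof}
Let $h_k\to h_0$ uniformly. It is enough to prove the conclusion for $h_k$ when $k$ is large. Write $q=(x,y)$, $\sigma_k=\bar s_{h_k}$ and $\Phi_k(q)=(x,D_x\sigma_k(q))$. Each $\sigma_k$ is semiconvex on every ball of $\R^{2n}$.

\emph{Step 1: two branches of $\Phi_k$ overlap.} Put $\Psi_i(q)=(x,D_xs(q,z_i))$. Choose disjoint closed balls $B_i\subset X^0\times Y^0$, centred at $(x_0,y_i)$, such that $\Psi_i$ is a diffeomorphism near $B_i$ and $z_i$ is the only efficient good for $h_0$ on $B_i$. Since $\Psi_1(x_0,y_1)=\Psi_2(x_0,y_2)$, there is a closed ball $W$ in the interior of $\Psi_1(B_1)\cap\Psi_2(B_2)$. The sets $Q_i=B_i\cap\Psi_i^{-1}(W)$ are compact and lie in the interiors of the $B_i$.

By compactness, the efficient goods for $h_k$ of the pairs in $B_i$ converge uniformly to $z_i$. On $B_i$, the function $f_k=\sigma_k-s(\cdot,z_i)$ is therefore a maximum of functions $s(\cdot,z)-s(\cdot,z_i)+h_k(z)$ whose first and second derivatives are bounded by some $\epsilon_k\to0$. Hence $|Df_k|\leq\epsilon_k$, and $f_k+\frac{\epsilon_k}2|q|^2$ is convex. For any smooth $\chi\geq0$ supported in the interior of $B_i$,
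$$
0\leq\int\chi\operatorname{tr}(D^2f_k+\epsilon_kI)\,dq\leq-\int D\chi\cdot(Df_k+\epsilon_kq)\,dq\longrightarrow0.
$$
As $D^2f_k+\epsilon_kI\geq0$, it follows that $D^2f_k\to0$ in $L^1(Q_i)$. So $D\Phi_k\to D\Psi_i$ in measure on $Q_i$, and Fatou's lemma gives
$$
\liminf_{k\to\infty}\int_{Q_1\cup Q_2}|\det D\Phi_k|\,dq\geq\sum_{i=1}^2\int_{Q_i}|\det D\Psi_i|\,dq=2|W|.
$$
On the other hand, $\Phi_k$ maps $Q_1\cup Q_2$ into the $\epsilon_k$-neighbourhood of $W$, whose measure tends to $|W|$.

Fix a large $k$, and drop it from the notation. Apply (S) to the part of $Q_1\cup Q_2$ where $\sigma$ has a second order expansion and $\det D\Phi\neq0$. The measures of the images of the pieces add up to more than the measure of their union. There are thus disjoint compact sets $G_1$ and $G_2$, on each of which $\Phi$ is injective and $\ell$-Lipschitz for some $\ell>0$, such that
\begin{equation}\label{overlap}
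|\Phi(G_1)\cap\Phi(G_2)|>0.
\end{equation}

\emph{Step 2: construction of the matching.} For each $(x,y)\in G_i$, the second order expansion and the compactness of $X$ give a constant $K$ such that
\begin{equation}\label{paraboloid}
\sigma(x',y)\leq\sigma(x,y)+D_x\sigma(x,y)\cdot(x'-x)+\tfrac K2|x'-x|^2\quad\text{for all }x'\in X.
\end{equation}
The points of $G_i$ satisfying \eqref{paraboloid} for a given $K$ form a compact set, and these sets increase to $G_i$ as $K\to\infty$. After shrinking the $G_i$, we may keep \eqref{overlap} and assume that a single $K\geq2\ell$ works at all points.

By Fubini's theorem, there is $b\in\R^n$ such that
$$
E=\{x:\ (x,Kx+b)\in\Phi(G_1)\cap\Phi(G_2)\}
$$
has positive measure. For $x\in E$, let $(x,T_i(x))$ be the preimage of $(x,Kx+b)$ in $G_i$. The maps $T_i$ are continuous, and $T_1(x)\neq T_2(x)$. Put
$$
U(x)=\tfrac K2|x|^2+b\cdot x,\qquad V(y)=\max_{x'\in X}\,[\sigma(x',y)-U(x')].
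$$
Then $U+V\geq\sigma$ on $X\times Y$, and \eqref{paraboloid} gives equality at each $(x,T_i(x))$. Let $\mu$ be normalized Lebesgue measure on $E$. Send half of the buyers of type $x$ to $T_1(x)$ and half to $T_2(x)$, with a Borel selection of efficient goods. This matching is stable and is not pure.

Finally, for $x,x'\in E$,
$$
K|x-x'|\leq\ell\,\big(|x-x'|+|T_i(x)-T_i(x')|\big),
$$
so that $|x-x'|\leq|T_i(x)-T_i(x')|$. Preimages of null sets under $T_i$ are thus null, and $\nu$ is absolutely continuous.
\end{proof}

\subsection{Proof that degenerate conflicts can be removed: Proposition \ref{removal}}

\begin{proof}
Choose $K$ with $2K>\|D^2_{zz}s_h\|$ on $X\times Y\times Z$. Let $\chi_1,\chi_2\in C_c^\infty(\R^n)$ have disjoint supports, with $\chi_i=1$ near $Z_i$. For $\delta>0$, put
$$
\omega(z)=K\dist(z,\delta\mathbb Z^n)^2=K\sum_{j=1}^n\dist(z_j,\delta\mathbb Z)^2,\qquad\Lambda=\delta(\mathbb Z+\tfrac12)^n.
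$$
The uniform norm and the Lipschitz constant of $\chi_i(z)\omega(z-a)$ are $O(\delta)$, uniformly in $a\in\R^n$. If $z\notin\Lambda$, then $\partial^2(s_h+\omega)/\partial z_j^2$ exists and is positive at $z$ for some $j$. So $z$ is not an interior local maximum of $s_h(x,y,\cdot)+\omega$. Consequently, if $F=\omega$ near $Z_2$, all efficient goods for $h+F$ in $Z_2$ belong to the finite set $\Lambda\cap Z_2$. The same argument applies to $Z_1$ and to translates of $\omega$.

\emph{Case (b).} Take $F=\chi_2\omega$. Fix $V\in\mathcal V$, let $U$ be given by \eqref{payoff} for $h+F$, and write $N=N(h+F,V,\mathcal D(Z_1,Z_2))$. The function $U$ is convex. By Sard's theorem, the set
$$
S=\{\phi(y',z'):\ y'\in Y,\ z'\in\Lambda\cap Z_2,\ \operatorname{rank}D_y\phi(y',z')<n\}
$$
is null. Let $x\in N$ be a point where $U$ has a second order expansion. By \eqref{envelope}, $DU(x)\in S$.

The buyer $x$ also has a choice $(y,z)$ with $z\in Z_1$, and $F$ vanishes near $z$. We use a second order argument, of the kind which gives absolute continuity of the distribution of goods in hedonic models \cite{CGHP}. For $\xi,\zeta\in\R^n$ and small $t$,
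$$
U(x+t\xi)\geq s_h(x+t\xi,y,z+t\zeta)-V(y),
$$
with equality at $t=0$. Since $D^2_{xx}s=0$, comparing the terms of order $t^2$ yields
$$
\xi^TD^2U(x)\xi\geq2\xi^TD^2_{xz}s\,\zeta+\zeta^TD^2_{zz}s_h\,\zeta.
$$
If $\xi\neq0$ and $\zeta$ is a small positive multiple of $(D^2_{xz}s)^T\xi\neq0$, the right hand side is positive. Thus $\det D^2U>0$ and $DU\in S$ almost everywhere on $N$. By (S), $N$ is null.

\emph{Case (c).} Write $\partial s/\partial x_1=\psi(x,z)$. By (H), $D_z\psi\neq0$, so for fixed $x\in X$ and $z'$ the set $\{z\in Z:\psi(x,z)=\psi(x,z')\}$ is null. By Fubini's theorem, we may choose $a\in\R^n$ such that
$$
\{x\in X:\ \psi(x,z)=\psi(x,z')\}
$$
is null for all $z\in(\Lambda+a)\cap Z_1$ and $z'\in\Lambda\cap Z_2$. Take $F(z)=\chi_1(z)\omega(z-a)+\chi_2(z)\omega(z)$. For any $V\in\mathcal V$, \eqref{envelope} shows that almost every point of $N(h+F,V,\mathcal D(Z_1,Z_2))$ belongs to one of these finitely many null sets.
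\end{proof}

\subsection{Proof of the density of smooth (TzSS) surpluses: Theorem \ref{types}}

We first construct a single example, and then insert small copies of it into $s$. As before, $q=(x,y)$.

\begin{lemma}\label{cantor}
For each open ball $O\subset\R^{n_z}$, there is a smooth function $\sigma(q,z)$ with the following properties. For every $q$, the function $\sigma(q,\cdot)$ attains its maximum over $\R^{n_z}$, and does so only in $O$. The derivative $\partial\sigma/\partial x_1$ is bounded, and is injective on the set of $(q,z)$ such that $z$ maximizes $\sigma(q,\cdot)$.
\end{lemma}

\begin{proof}
Let $\mathcal K\subset O$ be a Cantor set, identified with $\{-1,1\}^{\mathbb N}$ by a homeomorphism. Let $\beta_k\in C_c^\infty(\R^{n_z})$ satisfy $|\beta_k|\leq1$ and equal the $k$th coordinate on $\mathcal K$. Let $d\geq0$ be smooth and vanish exactly on $\mathcal K$. Enumerate as $\ell_1,\ell_2,\dots$ the affine functions of $q$ with rational coefficients and with $\partial\ell_k/\partial x_1=1$. At any two distinct points, some $\ell_k$ takes strictly opposite signs. Put
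$$
\sigma(q,z)=\sum_kc_k\beta_k(z)\ell_k(q)-d(z),
$$
where $0<c_{k+1}\leq c_k/3$ and the $c_k$ decrease so fast that the series converges locally uniformly with all derivatives.

We have $\sigma(q,z)\leq\sum_kc_k|\ell_k(q)|$. Equality holds exactly when $z\in\mathcal K$ and $\beta_k(z)\ell_k(q)\geq0$ for all $k$, and such a $z$ exists for each $q$. At such a point, $\partial\sigma/\partial x_1=\sum_kc_k\beta_k(z)$ determines all the signs $\beta_k(z)$. These signs determine both $z$ and $q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{types}]
We may assume that $s$ has compact support, with $\|D^2s\|\leq K$ for some $K>0$. Write $\bar s$ for its reduced surplus. For small $\delta>0$, let $\{(q_i,z_i)\}$ be a maximal $\delta$-separated subset of the compact set of efficient triples. Then $D_zs(q_i,z_i)=0$ and $B(z_i,\delta)\subset Z^0$. Put
$$
P_i(q)=s(q_i,z_i)+D_qs(q_i,z_i)\cdot(q-q_i)-K|q-q_i|^2+2K\delta^2.
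$$
Every efficient triple is within $\delta$ of some $(q_i,z_i)$. Taylor's theorem therefore gives, on $X\times Y$,
\begin{equation}\label{sandwich}
P_i(q)\leq\bar s(q)-\tfrac K2|q-q_i|^2+2K\delta^2,\qquad\max_iP_i(q)\geq\bar s(q)+\tfrac K2\delta^2.
\end{equation}

For each $i$, the number of $j$ with $|q_i-q_j|\leq8\delta$ and $|z_i-z_j|\leq2\delta$ is bounded in terms of the dimensions. By comparing volumes, we can choose points $\zeta_i\in B(z_i,\delta/2)$ one after another so that the sets $B(q_i,4\delta)\times B(\zeta_i,2c\delta)$ are pairwise disjoint, where $c\in(0,1/4)$ depends only on the dimensions. Let $O_i=B(\zeta_i,c\delta)$. Take smooth cutoffs $0\leq\rho_i\leq1$, supported in these sets and equal to $1$ on $B(q_i,3\delta)\times O_i$, with $|D\rho_i|=O(1/\delta)$.

Let $\sigma_i$ be given by Lemma \ref{cantor} for $O_i$, and define
$$
R_i(q,z)=P_i(q)+\theta_ix_1+\eta\sigma_i(q,z),\qquad\tilde s=s+\sum_i\rho_i(R_i-s).
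$$
We first choose small $\theta_i$ such that the constants $\alpha_i=\partial P_i/\partial x_1+2Kx_1+\theta_i$ are distinct. We then choose $\eta>0$ so small that the functions $\alpha_i+\eta\,\partial\sigma_i/\partial x_1$ have disjoint ranges. We may also require that
\begin{equation}\label{small}
|\theta_ix_1|+\eta\,|\max_z\sigma_i(q,z)|\leq\tfrac K4\delta^2\quad\text{on }X\times Y,
\end{equation}
and that $\theta_ix_1+\eta\sigma_i$ has $C^1$ norm at most $\delta^2$ on the support of $\rho_i$. On this support, Taylor's theorem gives $R_i-s=O(\delta^2)$ and $D(R_i-s)=O(\delta)$. Hence $\|\tilde s-s\|_{C^1}=O(\delta)$.

Fix $q\in X\times Y$, and let $R(q)$ be the maximum of $R_i(q,z)$ over $i$ and $z\in\R^{n_z}$. By \eqref{sandwich} and \eqref{small}, $R(q)>\bar s(q)$, and every maximizing $(i,z)$ satisfies $|q-q_i|\leq2\delta$. It also satisfies $z\in O_i$, so that $\tilde s=R_i$ near $(q,z)$. At each point, $\tilde s$ is a convex combination of $s$ and one of the $R_i$. The efficient goods of $q$ for $\tilde s$ are therefore exactly the $z$ occurring in these maximizers. At such a good,
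$$
\frac{\partial\tilde s}{\partial x_1}(q,z)+2Kx_1=\alpha_i+\eta\frac{\partial\sigma_i}{\partial x_1}(q,z).
$$
Thus $x$ and $D_x\tilde s$ determine $i$, and then $(q,z)$ by Lemma \ref{cantor}. This is (TzSS).
\end{proof}

\subsection{Proof of the assertion in Example \ref{mixed}}

\begin{proof}
Suppose that $|h|\leq\epsilon$, with $\epsilon$ small. Let $g(w)=\max_{z\in Z}[wz+h(z)]$, and let $g'$ be the right derivative of this convex function. Then $g'\in[1-2\epsilon,1]$ on $[1,6]$, and $g'\in[-1,-1+2\epsilon]$ on $[-2,-1]$. Let $G$ be the set of $w\in(1,6)$ such that
$$
|g'(w')-g'(w)|\leq|w'-w|\quad\text{for all }w'\in[1,6].
$$
The weak type maximal inequality, applied to the measure $g''$ on $(1,6]$, gives $|G|\geq5-O(\epsilon)$.

The increasing maps $\alpha(w)=w+g'(w)$ on $G$ and $\beta(x)=3x+4+g'(x-2)$ on $X$ do not decrease distances, and both take values in $J=[2-2\epsilon,7]$. Hence $|J\setminus\alpha(G)|=O(\epsilon)$, and $E=\beta^{-1}(\alpha(G))$ has measure $1-O(\epsilon)$. For $x\in E$, put $T(x)=\alpha^{-1}(\beta(x))-x$. Then $T(x)=2x+2+O(\epsilon)$ lies in $[1,5]$.

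Let $U(x)=\bar s_h(x,-2)=x^2+4x+g(x-2)$. For $x\in E$, set
$$
p=2x+4+g'(x-2)=T(x)+g'(x+T(x)).
$$
By the convexity of $g$ and the definition of $G$, for all $x'\in X$,
\begin{align*}
U(x')-U(x)&\geq p(x'-x)+(x'-x)^2,\\
\bar s_h(x',T(x))-\bar s_h(x,T(x))&\leq p(x'-x)+\tfrac12(x'-x)^2.
\end{align*}
With $V(y)=\max_{x'\in X}[\bar s_h(x',y)-U(x')]$, we thus have $U+V=\bar s_h$ at both $(x,T(x))$ and $(x,-2)$. Distribute the buyers uniformly on $E$, and send half of each type to each of these two sellers, with efficient goods. This matching is stable and is not pure.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CGHP} V. Chernozhukov, A. Galichon, M. Henry and B. Pass. Identification of hedonic equilibrium and nonseparable simultaneous equations. \emph{J. Polit. Econ.}, 129:842--870, 2021.

\bibitem{CMN} P.-A. Chiappori, R. J. McCann and L. P. Nesheim. Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness. \emph{Econom. Theory}, 42:317--354, 2010.

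\bibitem{DGZ} A. Dupuy, A. Galichon and L. Zhao. Migration in China: to work or to wed? Working paper.

\bibitem{Ekeland} I. Ekeland. Existence, uniqueness and efficiency of equilibrium in hedonic markets with multidimensional types. \emph{Econom. Theory}, 42:275--315, 2010.

\bibitem{EG} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{GOZ} N. E. Gretsky, J. M. Ostroy and W. R. Zame. The nonatomic assignment model. \emph{Econom. Theory}, 2:103--127, 1992.

\bibitem{KP} Y.-H. Kim and B. Pass. A general condition for Monge solutions in the multi-marginal optimal transport problem. \emph{SIAM J. Math. Anal.}, 46:1538--1550, 2014.

\bibitem{Mane} R. Ma\~n\'e. Generic properties and problems of minimizing measures of Lagrangian systems. \emph{Nonlinearity}, 9:273--310, 1996.

\bibitem{MPW} R. J. McCann, B. Pass and M. Warren. Rectifiability of optimal transportation plans. \emph{Canad. J. Math.}, 64:924--934, 2012.

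\bibitem{MR} R. J. McCann and L. Rifford. The intrinsic dynamics of optimal transport. \emph{J. \'Ec. polytech. Math.}, 3:67--98, 2016.

\bibitem{P} B. Pass. Interpolating between matching and hedonic pricing models. arXiv:1701.04431, 2017.

\end{thebibliography}
\end{document}
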